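\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newtheorem{lem}{Lemma}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Sign}{Sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sqw}{sq}

\title{Computing Extinction Profiles of the Total Variation Flow on Weighted Graphs is EXPTIME-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Computing Extinction Profiles is EXPTIME-Complete}
\institute{}
\begin{document}
\maketitle

\begin{abstract}
In this work we determine the worst-case cost of computing the extinction profile of the total variation flow on a weighted graph, the nonlinear eigenfunction which Bungert, Burger, and Tenbrinck proposed for spectral clustering. For integer weights written in binary, deciding whether the profile vanishes at a given vertex is EXPTIME-complete, even if the datum consists of one label $+1$, one label $-1$, and zeros elsewhere. Without any complexity-theoretic hypothesis, no deterministic polynomial-time algorithm approximates the normalized profile up to an error of $1/3$. On a graph with $m$ edges and largest weight $W$, following the flow exactly takes time polynomial in the input length and in $\min\{2^m,W\}$. We prove that no deterministic algorithm can replace $2^m$ by $2^{o(m)}$ or $W$ by $W^{o(1)}$ in this bound. The proof makes the flow simulate a Turing machine in exact arithmetic.
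\end{abstract}

\section{Introduction}
Nonlinear eigenfunctions, i.e., solutions of $\lambda p\in\partial J(p)$ for an absolutely one-homogeneous convex functional $J$, are used to filter images and to cluster data. In clustering, the data points are the vertices of a connected graph $G=(V,E)$ with weights $w_{xy}>0$, and a standard choice of functional is the total variation
\begin{align}\label{tv}
J(u)=\sum_{xy\in E}w_{xy}|u_x-u_y|,\qquad u\in\mathbb R^V.
\end{align}
An eigenfunction can be obtained from any datum $f\neq0$ of mean zero by means of the \emph{gradient flow}
\begin{align}\label{gradflow}\tag{GF}
\begin{cases}
u'(t)=-p(t),\quad p(t)\in\partial J(u(t)),\\
u(0)=f.
\end{cases}
\end{align}
The solution is piecewise affine and reaches zero in finite time. On its last piece it is a positive multiple of the subgradient $p^*$ that drives it, so that $p^*\in\partial J(p^*)$. This eigenfunction is the \emph{extinction profile} of $f$. It was studied for the continuous total variation in \cite{andreu} and for general functionals in \cite{bbcn,bb20,bb22}. Bungert, Burger, and Tenbrinck \cite{bbt} turned it into a computational tool. They approximate $p^*$ by implicit time stepping, use it as the basic step of a decomposition scheme, and apply it to graph clustering, in particular to semi-supervised clustering with a datum that is $\pm1$ on labeled vertices and zero elsewhere. Their procedure comes without a guarantee on accuracy or cost, and we ask which guarantee is possible for it or for any other algorithm.

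There are reasons to expect an efficient method. The flow is non-expansive, every implicit step is a convex problem, and a minimum cut already provides some eigenfunction. Moreover, in the \emph{spectral case} of \cite{bbt}, where all $p(t)$ are eigenfunctions, the profile can be found by one linear and one quadratic program. We show that in general the task is nevertheless \emph{provably intractable}. For binary weights and a datum with just two labels, deciding whether $p^*$ vanishes at a given vertex is EXPTIME-complete. In contrast to NP- or PSPACE-hardness, this excludes deterministic polynomial-time algorithms unconditionally. Our lower bounds (Theorem~\ref{thm:main}) extend to rough approximations of the profile. They also show that following the flow piece by piece has the optimal dependence on the number of edges and on the largest weight, up to constant factors in the exponents. These are worst-case statements, and the hard graphs necessarily have weights of very different sizes.

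The piecewise affine structure of the flow was established in \cite{burger16}. Kirisits, Scherzer, and Setterqvist \cite{kss} gave an argument for graphs that bounds the number of pieces by $3^{|E|}$, and they showed that the flow can differ from total variation regularization. We know of no published lower bound for computing extinction profiles. Among other path-following methods, the Lasso path can have exponentially many pieces \cite{mairal}, and predicting the simplex method with Dantzig's rule is PSPACE-complete \cite{fearnley}. The closest result is due to Balaji et al.~\cite{balaji}, who proved that value iteration with a binary horizon is EXPTIME-complete. From them we take the idea that a monotone iteration can store an exponentially long tape in the digits of a few numbers, with subtraction replaced by offsets. The encoding of Turing machines by piecewise affine maps is classical \cite{moore,koiran,siegelmann}, and general differential equations with piecewise constant right-hand side are known to simulate them \cite{asarin}. The new difficulty is to carry out such a computation exactly in \eqref{gradflow}, where all interactions are symmetric and attractive and none can be switched off.

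We proceed as follows. Section~\ref{sec:flows} collects basic properties of the flow and proves the upper bound. Section~\ref{sec:simulation} constructs a graph on which the flow simulates a given Turing machine. Section~\ref{sec:cost} derives the consequences for the cost of extinction profiles and compares the spectral with the general case.

\section{Gradient Flows on Weighted Graphs}
\label{sec:flows}
We write $n=|V|$ and $m=|E|$, and we denote the largest weight by $W$, the Euclidean norm by $\|\cdot\|$, and the unit vectors by $e_x$. Let $\Sign(r)=\{\sign r\}$ for $r\ne0$ and $\Sign(0)=[-1,1]$, and let $\sign0=0$. By \cite[Thm.~3.1]{brezis}, the flow \eqref{gradflow} has a unique Lipschitz solution for every $f$, and its right derivative is minus the element of least norm in $\partial J(u(t))$. In coordinates, the flow reads
\begin{align}\label{forces}
u_x'=\sum_{y\sim x}w_{xy}\zeta_{xy},\qquad \zeta_{xy}=-\zeta_{yx}\in\Sign(u_y-u_x),
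\end{align}
for almost every $t$. We call $u_x$ the \emph{height} of $x$. Thus, each edge pulls its endpoints towards each other with a \emph{force} equal to its weight, and the velocity of a vertex is the sum of the forces acting on it. In particular, its speed is at most its weighted degree. If we restrict a solution to a subgraph, the omitted edges act as a bounded external force $\beta$, and we obtain a solution of
\begin{align}\label{forced}
u'(t)\in-\partial J(u(t))+\beta(t)
\end{align}
for the functional $J$ of the subgraph.

\begin{lem}\label{lem:basic}
The following statements hold.
\begin{enumerate}
\item If $u$ and $\hat u$ solve \eqref{forced} with forces $\beta$ and $\hat\beta$, then
$$\|u(t)-\hat u(t)\|\le\|u(0)-\hat u(0)\|+\int_0^t\|\beta-\hat\beta\|\,dr.$$
\item Let $u$ solve \eqref{forced} on a connected graph with weights at least $1$. If
$\dist(u(0),\mathbb R\mathbf 1)+\int_0^1\|\beta\|\,dr<n^{-1/2}$, then all vertices have the same height at some time in $[0,1]$.
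\item Let $u$ solve \eqref{gradflow}. Suppose that some neighbors of $x$ stay at height zero from a certain time on, and that the edges to them outweigh the other edges at $x$ by $\rho>0$. From that time on, $|u_x|$ decreases at rate at least $\rho$ until it vanishes, and it then remains zero.
\end{enumerate}
\end{lem}
\begin{proof}
Ad 1.: Monotonicity of $\partial J$ gives $\frac12\frac{d}{dt}\|u-\hat u\|^2\le\|\beta-\hat\beta\|\,\|u-\hat u\|$.

Ad 2.: Let $v$ be $u$ minus its mean. Then $\frac12\frac{d}{dt}\|v\|^2=-J(v)+\langle\beta,v\rangle$ and $J(v)\ge\max v-\min v\ge n^{-1/2}\|v\|$. Hence $\frac{d}{dt}\|v\|\le-n^{-1/2}+\|\beta\|$ as long as $v\neq0$, which cannot last for all of $[0,1]$.

Ad 3.: By \eqref{forces}, $\frac{d}{dt}|u_x|\le-\rho$ almost everywhere on $\{u_x\ne0\}$.\qed
\end{proof}

Throughout, an algorithm is a deterministic multitape Turing machine, and numbers are written in binary. The next statement is the upper bound against which our result is to be measured. The argument for the term $3^m$ is that of \cite[Prop.~4.2]{kss}.

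\begin{prop}\label{prop:upper}
Let $G$ be connected with positive integer weights, and let $f\ne0$ be rational with mean zero. The flow has at most $\min\{3^m,n^7W^2\}$ affine pieces before extinction. The extinction profile can be computed exactly in time polynomial in the input length and in $\min\{2^m,W\}$.
\end{prop}
\begin{proof}
Let $u$ be non-constant, let $p\ne0$ be the element of least norm in $\partial J(u)$, and write $-p_x=\sum_yw_{xy}\zeta_{xy}$ as in \eqref{forces}. If $xy\in E$, $u_x=u_y$, and $p_x>p_y$, then $\zeta_{xy}=1$, since otherwise increasing $\zeta_{xy}$ would decrease $\|p\|$. Hence, the same $\zeta$ remains admissible at $u-tp$, and the flow follows this line up to the first time $\tau$ at which two adjacent vertices with different heights meet. This time is finite because $J$ decreases at rate $\|p\|^2$ until then.

Let $\tilde p$ be the next subgradient. The function $t\mapsto J(u-tp)$ has a kink at $\tau$, whereas $\tilde p=p$ would make it equal to $\langle p,u-tp\rangle$ on both sides of $\tau$. Thus $\tilde p\ne p$. Since $p\in\partial J(u-\tau p)$ and $\tilde p$ is the projection of zero onto this set,
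$$\|p\|^2\ge\|\tilde p\|^2+\|p-\tilde p\|^2.$$
As $p$ depends only on the signs of the $m$ differences $u_x-u_y$, there are at most $3^m$ pieces. Moreover, $\zeta_{xy}=\pm1$ whenever $p_x\ne p_y$. Summing over a level set of $p$ shows that its entries are fractions with denominator at most $n$. Therefore $\|p-\tilde p\|^2\ge n^{-4}$, while $\|p\|^2\le n^3W^2$. This gives the second bound.

Each $p$ solves a convex quadratic program and can be computed in polynomial time \cite{ktk}. From one breakpoint to the next, the common denominator of the heights grows at most by the factor $2n^3W\,n!$, and $\|u\|$ does not increase. Hence, the bit length grows only linearly with the number of pieces.\qed
\end{proof}

\section{A Gradient Flow to Simulate Turing Machines}
\label{sec:simulation}
By Lemma~\ref{lem:basic}, the flow cannot amplify a perturbation. We therefore store the tape in differences of heights which shrink in every step, and we keep their ratios exact. The extinction profile records which vertex arrives last, however small its delay, and so it can read the final sign.

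The construction has four parts. We first rewrite a Turing machine as a network with a single type of gate. A graph of fixed size, the \emph{processor}, evaluates this network exactly when it is driven by approximately periodic forces. These forces are generated by \emph{clocks}. A last gadget produces the required initial heights from two labels and transfers the result to the extinction profile.

\subsection{Gate Networks}
For $0<\theta<1$ we define the gate
$$g_\theta(a,a')=\theta\max\{a,a'\}+(1-\theta)\min\{a,a'\}.$$
A \emph{network} is a pair of maps $l,r:\{1,\dots,N\}\to\{1,\dots,N\}$. Given $\theta\in(1/2,1)$ and $a^0\in[0,1]^N$, it generates the sequence
\begin{align}\label{network}\tag{N}
a_i^{\nu+1}=g_{\theta_\nu}\big(a^\nu_{l(i)},a^\nu_{r(i)}\big),\qquad
\theta_\nu=\begin{cases}\theta,&\nu\text{ even},\\1-\theta,&\nu\text{ odd}.\end{cases}
\end{align}
It will be important that the network in the following lemma does not depend on $\theta$.

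\begin{lem}\label{lem:network}
Let $\mathcal M$ be a deterministic one-tape Turing machine. There are a network and an integer $D\ge1$ with the following property. From an input word $\xi$ one can compute in polynomial time a rational vector $a^0\in[0,1]^N$ of bit length $O(|\xi|+1)$ such that, if $\mathcal M$ halts on $\xi$ within $\tau$ steps, then for every $\theta\in(1/2,1)$ the difference $a_1^{D\tau}-a_2^{D\tau}$ is positive if $\mathcal M$ accepts and negative if it rejects.
\end{lem}
\begin{proof}
We begin with the standard encoding (cf.~\cite{moore,koiran,siegelmann}). Identify the tape symbols with the even digits in an even base $B$, the blank being $0$. Identify the states with integers, where $1$ accepts, $-1$ rejects, and both leave the configuration unchanged. A configuration is a point $v=(q,v_L,v_R)$. Here $q$ is the state, and the digits of $v_L,v_R\in[0,1]$ list the tape to the left of the head and from the head onwards, respectively. The state and the two leading digits $d,d'$ place $v$ in one of finitely many disjoint compact boxes
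$$B_j=\{q\}\times\left[\tfrac dB,\tfrac{d+1}B\right]\times\left[\tfrac{d'}B,\tfrac{d'+1}B\right].$$
On $B_j$, one step of $\mathcal M$ is given by a rational affine map $F_j$. For a large integer $K$, the coordinatewise maximum
$$F(v)=\max_j\big(F_j(v)-K\dist_{\ell^1}(v,B_j)\mathbf 1\big)$$
agrees with $F_j$ on $B_j$. Maxima and distances to intervals can be written with absolute values. Hence, on the bounded set of configurations, $(v,1)\mapsto(F(v),1)$ is a composition of rational linear maps and of maps that take the absolute value of \emph{all} coordinates. Indeed, a coordinate $y$ which is to remain unchanged can be carried along as $|y+K'|-K'$ with a large integer $K'$. All these maps are positively homogeneous. If we only keep track of vectors up to a positive factor, we may thus assume that the linear maps have integer coefficients.

We say that two vectors $a,a'$ with entries in $[0,1]$ \emph{represent} a vector $y$ if $a-a'=\gamma y$ for some $\gamma>0$. Write $g=g_\theta$ and $\mu=\theta(1-\theta)$. For numbers $a,a'\in[0,1]$ one has $g(a,1)\ge\theta\ge g(a',0)$, and therefore
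$$a\oplus a':=g\big(g(a,1),g(a',0)\big)=\theta^2+\mu(a+a').$$
A complete binary tree of depth $d$ of these operations computes $\mu^d$ times the sum of its inputs, plus a constant. The difference of two such trees evaluates any integer linear form: we repeat inputs, exchange $a_i$ and $a_i'$ for negative coefficients, and fill up with zeros. Using the same depth for all rows, we can apply an integer matrix to a represented vector. We can also take the absolute value of all its coordinates, because
$$\big(g(a,a')\oplus g(a,a')\big)-(a\oplus a')=\mu(2\theta-1)|a-a'|.$$
We obtain a circuit of gates $g$, independent of $\theta$, which uses the constants $0$ and $1$ and turns a representation of $(v,1)$ into one of $(F(v),1)$.

Since $g_\theta(a,a)=g_{1-\theta}(a,a)=a$, we can insert copying gates and arrange the circuit in layers $0,\dots,D$, with $D$ even, such that each gate reads from the preceding layer and the gates reading from odd layers only copy. The layers $0$ and $D$ consist of the representing vectors and the two constants. Identifying these two layers gives a network. We initialize layer $0$ with the two constants and a representation of the initial point $(v,1)$, and all other entries with zero. By induction, layer $0$ of $a^{D\tau}$ represents the configuration after $\tau$ steps. It remains to give the indices $1$ and $2$ to the pair which represents the state.\qed
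\end{proof}

\subsection{The Processor}
The gate $g_\theta$ arises in the flow when one vertex passes two of its neighbors. The first crossing slows it down, so that the second crossing is delayed, and its final height depends differently on the lower and on the higher neighbor.

Given a network, we form three groups of vertices. The group $X_0$ consists of \emph{registers} $x_1,\dots,x_N$. The group $X_1$ consists of $2N$ \emph{wires} for each register. The group $X_2$ consists of $N$ \emph{gates} and one \emph{sink}. We insert the following edges of a small weight $\varepsilon$:
\begin{itemize}
\item every register is joined to its $2N$ wires;
\item gate $i$ is joined to one wire of $x_{l(i)}$ and one wire of $x_{r(i)}$, no wire being used twice, and all unused wires are joined to the sink;
\item gate $i$ is joined to $x_i$.
\end{itemize}
All these vertices except for the sink are called \emph{regular}. Note that the regular vertices of one group all have the same number of neighbors in each of the other groups. Finally, for $j=0,1,2$, a \emph{driver} $c_j$ is joined to all vertices of $X_j$ with weight $1$. The indices of $X_k$, $c_k$, and $N_k:=|X_k|$ are read modulo $3$.

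The groups are meant to move up and down in turn. For every $k\in\mathbb Z$ and $x\in X_k$ we define a reference motion by
\begin{align}\label{reference}
\hat u_x(t)=(-1)^k(t-k),\qquad \hat u_{c_k}(t)=\hat u_x(t)+(-1)^k(N_k+1)(1-|t-k|)
\end{align}
on $[k-1,k+1]$, and by $\hat u_x=\hat u_{c_k}=(-1)^k$ on $[k+1,k+2]$. It solves \eqref{forced} on the three stars formed by the edges of weight $1$, if the force on $c_k$ is $2(-1)^k(N_k+1)$ on $(k-1,k)$ and zero on $(k,k+2)$. In terms of the square wave $\sqw(\ell)=\sign\sin(\pi\ell)$, the force on $c_j$ is
\begin{align}\label{pulses}
\hat\beta_j(t)=(N_j+1)\left[\sqw\Big(\frac{t+2j+1}3\Big)+\sqw\Big(\frac{t+2j+3}3\Big)\right],\qquad j=0,1,2.
\end{align}
The next lemma shows that small errors in these forces cause no error in the computation.

\begin{lem}\label{lem:processor}
For every network there is $\eta>0$ with $1/\eta\in\mathbb N$ such that the following holds. Let $T\in\mathbb N$, $\varepsilon=\eta/T$, and $a^0\in[0,1]^N$. Let $u$ solve \eqref{forced} on the processor, with external forces $\beta_j$ that act only on the drivers $c_j$ and satisfy $\|\beta_j-\hat\beta_j\|_{L^1(0,T)}\le\eta$. Let $u_{x_i}(0)=\eta a_i^0$, and let $u(0)=\hat u(0)$ at all other vertices. Then, for every $\nu\ge1$ with $3\nu+1\le T$, there is $\gamma_\nu>0$ such that
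$$u_{x_i}(t)-u_{x_j}(t)=\gamma_\nu(a_i^\nu-a_j^\nu)\qquad\text{for all }i,j\text{ and }|t-3\nu|\le\tfrac14,$$
where $a^\nu$ is given by \eqref{network} with $\theta=(2+3\varepsilon)/(4+2\varepsilon)$.
\end{lem}
\begin{proof}
In this proof, implied constants depend only on the network. Regarding the edges of weight $\varepsilon$ as external forces, Lemma~\ref{lem:basic} gives $\|u-\hat u\|=O(\eta+\varepsilon T)=O(\eta)$ on $[0,T]$. We take $\eta$ so small that this is less than $1/10$.

Consider an interval $[k,k+1]\subset[0,T]$ with $k$ odd. For even $k$ the same arguments apply to $-u$. In the reference motion, $X_k$ descends from $0$ to $-1$, $X_{k+1}$ rises from $-1$ to $0$, and $X_{k+2}$ rests at $1$. Hence, $u$ satisfies the following strict order relations:
\begin{itemize}
\item[(a)] $X_{k+2}$ is above $X_k$ and $X_{k+1}$ on $[k,k+1]$;
\item[(b)] $c_k$ is below $X_k$ on $[k,k+\frac34]$, and $c_{k+1}$ is above $X_{k+1}$ on $[k+\frac14,k+1]$;
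\item[(c)] $X_k$ is above $X_{k+1}$ on $[k,k+\frac14]$ and below it on $[k+\frac34,k+1]$.
\end{itemize}

\emph{Step 1: The resting group is reset.} At time $k$, the heights on the star $X_{k+2}\cup\{c_{k+2}\}$ are within $O(\eta)$ of a constant. The external forces on this star have $L^1$-norm $O(\eta)$ on $[k,k+1]$. For small $\eta$, Lemma~\ref{lem:basic} shows that all its vertices meet at some time in $[k,k+1]$. By (a), the regular vertices of $X_{k+2}$ obey one and the same scalar inclusion
$$y'\in\text{const}+\Sign(u_{c_{k+2}}(t)-y).$$
The right-hand side is non-increasing in $y$, so solutions that have met remain equal. Thus, the regular vertices of $X_{k+2}$ have a common height at time $k+1$. Together with the initial condition, this shows for every $k$ that the regular vertices of $X_{k+1}$ have a common height at time $k$.

\emph{Step 2: The data are passed on.} Call the regular vertices of $X_k$ \emph{senders} and those of $X_{k+1}$ \emph{receivers}. On $[k,k+\frac14]$, all senders have the same velocity by (a)--(c). The receivers again obey a common scalar inclusion, so they still have a common height at time $k+\frac14$.

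On $[k+\frac14,k+\frac34]$, the only forces on senders and receivers that change are those between $X_k$ and $X_{k+1}$. Senders have velocity $-1+O(\varepsilon)$ and receivers have velocity $1+O(\varepsilon)$, so each receiver crosses each adjacent sender exactly once. Every such crossing reduces the velocity of the receiver by $2\varepsilon$, and no other force on it changes before time $k+1$. Hence, on $[k+\frac34,k+1]$ the height of a receiver is
\begin{align}\label{crossings}
2\varepsilon\cdot(\text{sum of its crossing times})+(\text{a term common to all receivers}).
\end{align}
To find the crossing times, note that the component of a receiver in the bipartite graph between $X_k$ and $X_{k+1}$ is a star of regular vertices. Until the first crossing in this star, its senders and receivers approach each other at a speed $R$ which depends only on $k$ modulo $3$.

If the star has a single sender, with height $y$ at time $k$, then all its receivers cross this sender at the time $y/R+\text{const}$. So \eqref{crossings} equals $2\varepsilon y/R$ up to a common term. This covers the passages from registers to wires and from gates to registers.

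Otherwise, the star consists of a gate and two wires with heights $y_1\le y_2$ at time $k$. The wires have velocity $-1$ and the gate has velocity $1+3\varepsilon$, so $R=2+3\varepsilon$. The crossing times are $t_1=y_1/R+\text{const}$ and $t_2=t_1+(y_2-y_1)/(R-2\varepsilon)$. Since $\theta=R/(2R-4\varepsilon)$, the height \eqref{crossings} equals
$$\frac{4\varepsilon}R\big(y_1+\theta(y_2-y_1)\big)=\frac{4\varepsilon}R\,g_\theta(y_1,y_2)$$
up to a common term. For even $k$ we obtain $-g_\theta(-y_1,-y_2)=g_{1-\theta}(y_1,y_2)$ in place of $g_\theta(y_1,y_2)$.

\emph{Step 3: Conclusion.} The gates receive when $k=3\nu+1$, which is odd exactly if $\nu$ is even. Moreover, $g_\theta$ and $g_{1-\theta}$ commute with increasing affine maps. By induction, the register heights at time $3\nu$ are $\gamma_\nu a^\nu_i$ plus a common constant, with $\gamma_\nu>0$. For $|t-3\nu|\le\frac14$ all registers have the same velocity, which proves the claim.\qed
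\end{proof}

\subsection{The Clock}
We now generate the square waves in \eqref{pulses}. A vertex driven by a square wave moves along a triangular wave, and the signs of $b$ shifted triangular waves add up to a square wave of $b$ times the frequency. We repeat this on $L$ levels, whose weights are so different that each level hardly disturbs the one which drives it.

\begin{lem}\label{lem:clock}
Let $T\ge7$, $L\ge1$, $\omega\ge1$, $1\le a\le7$, and $b\ge3$ be integers, with $b$ odd and
\begin{align}\label{levels}
T\le b^L\le T^2.
\end{align}
There is an explicit graph with a terminal vertex $c$, with $2bL+2$ further vertices, and with $O(b^2L)$ edges, together with initial heights for the further vertices, which has the following properties. Its weights and initial heights are integers of absolute value at most $\omega T^{O(L^2)}$. If it is attached at $c$ to any other graph, and if the resulting flow satisfies $|u_c|\le6T^3\omega$ on $[0,T]$, then the force $\beta$ which it exerts on $c$ satisfies
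$$\int_0^T\Big|\beta(t)-\omega\sqw\Big(\frac{t+a}3\Big)\Big|\,dt\le\frac\omega T.$$
\end{lem}
\begin{proof}
Let $\Lambda(\ell)=\dist(\ell,2\mathbb Z)$, so that $\Lambda'=\sqw$. Since $b$ is odd, for almost all $\ell$
\begin{align}\label{multiply}
\sqw\big(b\ell-\tfrac12\big)=-\sign\cos\big(\pi b\Lambda(\ell)\big)=\sum_{i=1}^b(-1)^{i+1}\sign\Big(\Lambda(\ell)-\frac{2i-1}{2b}\Big).
\end{align}
Put $\ell_0(t)=(t+a)/3$ and $\ell_j=(\ell_{j-1}+\frac12)/b$. By \eqref{levels}, we have $0<\ell_L\le\frac23+\frac14$ on $[0,T]$, and hence $\sqw(\ell_L)=1$ there. Furthermore, put
$$Q=6T^3,\qquad M=Q^{L+2},\qquad\omega_j=\omega M^j.$$

Level $0$ consists of $c$. For $1\le j\le L$, level $j$ consists of two sets $Y_j^+$ and $Y_j^-$ of $b$ vertices each. The intended motion of the $i$-th vertex of $Y_j^\pm$ is
$$y(t)=\pm(-1)^{i+1}\,3b^j\omega_j\Big(\Lambda(\ell_j(t))-\frac{2i-1}{2b}\Big).$$
Level $L+1$ consists of two singletons $Y_{L+1}^\pm$ with intended motion $y\equiv\pm\omega_{L+1}$. All these vertices start at $y(0)$, which is an integer because $6b^j\ell_j(0)\in\mathbb Z$ and $\omega_j$ is even for $j\ge1$. By \eqref{multiply},
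$$\sum_{Y_{j+1}^\pm}\sign y=\pm\sqw(\ell_j),\qquad0\le j\le L.$$
For $1\le j\le L$, the intended velocity of a vertex on level $j$ is $\omega_j\sqw(\ell_j)$ or its negative. Accordingly, we join the vertex to all of $Y_{j+1}^+$ or to all of $Y_{j+1}^-$, with weight $\omega_j$. We join $c$ to all of $Y_1^+$ with weight $\omega$.

A vertex on level $j\in\{1,\dots,L\}$ starts at distance at most $3T^2\omega_j$ from zero, and its weighted degree is at most $3b\omega_j\le3T^2\omega_j$. Together with the assumption on $c$, this gives
\begin{align}\label{apriori}
|u|\le Q\omega_j\quad\text{on level }j,\qquad0\le j\le L,\quad 0\le t\le T.
\end{align}
For a vertex on level $j\le L$, consider the $L^1(0,T)$-distance between the force exerted on it by level $j+1$ and the intended value $\pm\omega_j\sqw(\ell_j)$. Let $\omega_jE_j$ be the largest of these distances. The two top vertices move by at most $2bT\omega_L\le Q\omega_L$. Since $M>2Q$, they never meet level $L$, and so $E_L=0$.

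For $1\le j\le L$, level $j-1$ exerts a force of at most $2b\omega_{j-1}$ on a vertex of level $j$. Hence, this vertex satisfies $|u-y|\le\omega_j(E_j+Q/M)$. By \eqref{apriori}, it pulls its neighbors on level $j-1$ in the direction $\sign y$ unless
$$|y|\le\omega_j(E_j+2Q/M).$$
The function $y$ has slope $\pm\omega_j$ and at most $T$ affine pieces in $[0,T]$, so the exceptional times have measure at most $2T(E_j+2Q/M)$. Summing over $b$ edges yields
$$E_{j-1}\le4bT(E_j+2Q/M)\le Q(E_j+2Q/M).$$
We conclude that $E_0\le(2Q/M)(Q+\dots+Q^L)\le4/Q\le1/T$.\qed
\end{proof}

\subsection{From Two Labels to the Extinction Profile}
The last part of the construction applies to an arbitrary flow. It shows that the order of two vertices at a prescribed time can be read off from the extinction profile of a datum with two labels.

\begin{lem}\label{lem:readout}
Let $G_0=(V_0,E_0)$ have $n_0$ vertices, $m_0$ edges, and positive integer weights $w^0$. Let $u^0$ be its flow with an integer datum $f^0$. Suppose that $x_1,x_2\in V_0$ and an integer $t_0\ge1$ satisfy $u^0_{x_1}(t)\ne u^0_{x_2}(t)$ for $|t-t_0|\le\frac14$, and put
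$$\frac1\delta=20\,t_0\Big(1+\sum_{x\in V_0}|f^0_x|+\sum_{e\in E_0}w^0_e\Big).$$
One can construct in polynomial time a connected graph $G$ with $O(n_0)$ vertices, $O(n_0+m_0)$ edges, positive integer weights of size $O(n_0^2/\delta)$, and six distinct vertices $s,\bar s,o_1,\bar o_1,o_2,\bar o_2$ such that the extinction profile of $e_s-e_{\bar s}$ is a positive multiple of
$$\begin{cases}e_{o_1}-e_{\bar o_1}&\text{if }u^0_{x_1}(t_0)>u^0_{x_2}(t_0),\\
e_{o_2}-e_{\bar o_2}&\text{if }u^0_{x_1}(t_0)<u^0_{x_2}(t_0).\end{cases}$$
\end{lem}
\begin{proof}
For $x\in V_0$ we define
$$h_x=40+\delta f_x^0,\qquad F_x=\delta t_0\sum_{y\sim x}w^0_{xy}\sign(f^0_y-f^0_x),\qquad\kappa_x=\frac{h_x}8-\frac{F_x}2.$$
Then $|h_x-40|\le1/20$ and $|\kappa_x-5|\le1/10$. Let $\Omega=16+\sum_x\kappa_x$ and $\rho=100\,\Omega$. We multiply the weights of $G_0$ by $\delta t_0$. Then we add a \emph{source} $s$, a \emph{ground} $z$, a \emph{lift} $P$, two \emph{probes} $o_1,o_2$, and a \emph{switch} $k_x$ for every $x\in V_0$, with the following edges:
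$$\begin{array}{l|l@{\qquad\quad}l|l}
\text{edge}&\text{weight}&\text{edge}&\text{weight}\\\hline
P\,x\ \ (x\ne x_1,x_2)\ &\ \kappa_x& k_x\,x\ &\ \kappa_x\\
P\,x_i&\ \kappa_{x_i}+\delta& k_x\,s&\ 2\rho-h_x/2\\
P\,o_i&\ 8-\delta& k_x\,z&\ \rho-h_x/2-\kappa_x\\
P\,s&\ \rho+\Omega& o_i\,x_i&\ \delta
\end{array}$$
Finally, we join $s$ to $z$ with weight $\Sigma+6\rho$, where $\Sigma$ is the total weight of the other edges at $s$. Note that the edges at $P$ other than $Ps$ have total weight $\Omega$.

The graph $G$ consists of this graph and a second copy, marked by bars, which are glued at $z$. Multiplying the datum or all weights by a positive number changes the profile at most by a positive factor. Since all weights are integer multiples of $\delta/8$ and of size $O(n_0^2)$, we can make them integers of the claimed size at the end. For the analysis we keep the weights above and use the datum $(21\rho+6\Sigma)(e_s-e_{\bar s})$. By uniqueness, the solution is odd under the exchange of the two copies, and $u_z\equiv0$. Conversely, a motion of the first copy with $u_z\equiv0$ that satisfies \eqref{forces} away from $z$ extends oddly to the solution, because the forces on $z$ cancel. Hence, we only consider the first copy. Without loss of generality, $u^0_{x_1}>u^0_{x_2}$ on $[t_0-\frac14,t_0+\frac14]$.

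\emph{Step 1: The datum $f^0$ is loaded.} We claim that the solution on $[0,4]$ is the following motion.
\begin{itemize}
\item The vertices $x\in V_0$ and the probes rise according to $u_x=th_x/4$ and $u_{o_i}=8t$.
\item On $[0,3]$, the lift and the switches rise with speed $\rho$, and the source descends with speed $6\rho+2\Sigma$. At time $3$ all of them are at height $3\rho$.
\item On $[3,4]$, the lift descends with speed $\rho+2\Omega$, and $k_x$ descends with speed $3\rho-h_x$. The source descends with speed $6\rho$ until it reaches zero, where it stays.
\end{itemize}
Indeed, the heights in $V_0$ are ordered like $f^0$, so $F_x$ is an admissible force of the edges of $G_0$ on $x$. The total force on $x$ is then $2\kappa_x+F_x=h_x/4$. For the other vertices, \eqref{forces} follows by adding the weights in the table with the appropriate signs. Thus, at time $4$ every $x\in V_0$ meets its switch at height $h_x$.

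By the third part of Lemma~\ref{lem:basic}, the source stays at zero forever. By the same statement, after time $4$ the switches and the lift descend with speed at least $\rho$ until they reach zero, and they stay there. In particular, each switch passes below its vertex at time $4$, and all switches and the lift are at zero from time $6$ on. Since the speed of the lift is at most $\rho+2\Omega$, we also have
$$u_P\ge3\rho-2.9(\rho+2\Omega)=4.2\,\Omega>50\qquad\text{on }[4,5.9].$$

\emph{Step 2: The flow $u^0$ is run.} After time $4$, the forces of the lift, the switches, and the probes on $V_0$ cancel until a probe $o_i$ meets $x_i$ for the first time. Up to that time, uniqueness gives
$$u_x(t)=40+\delta u^0_x\big(t_0(t-4)\big)\quad(x\in V_0),\qquad u_{o_1}(t)=u_{o_2}(t)=8t.$$
As $\|u^0\|\le\|f^0\|$, the first meeting occurs at a time $t$ with $|t-5|\le\delta\|f^0\|/8\le1/(4t_0)$. At this time $u_{x_1}>u_{x_2}$, so $o_2$ meets $x_2$ strictly before $o_1$ meets $x_1$.

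Whatever the positions of the probes, a vertex $x\in V_0$ which is below the lift and above its switch has speed at most $2\delta+\delta t_0\sum_e w^0_e\le1/10$. Hence, $|u_x-40|\le1/4$ on $[4,5.9]$. It follows that $o_i$ crosses $x_i$ exactly once in this interval, at a time $t_i$, and that $t_2<t_1$. The crossing reduces the velocity of the probe by $2\delta$. Therefore $u_{o_i}(5.9)=47.2-2\delta(5.9-t_i)$, and
\begin{align}\label{gap}
u_{o_1}(5.9)>u_{o_2}(5.9)>47.
\end{align}

\emph{Step 3: The probes arrive last.} On $[5.9,6]$ the velocities in $V_0$ lie between $-11$ and $1/10$, so $0<u_x\le41$ there. After time $6$, the edges from $x\in V_0$ to its switch and to the lift outweigh its other edges by at least $9$. Lemma~\ref{lem:basic} gives
$$|u_x(t)|\le\max\{0,41-9(t-6)\},\qquad t\ge6.$$
Thus, all vertices except for the probes are at zero from time $11$ on. The probes have speed at most $8$, so $u_{o_i}(t)\ge47-8(t-5.9)$. In particular, on $[5.9,11]$ they are strictly above zero and above $V_0$.

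On this interval, both probes have the same velocity, except while the lift is between them. Let $d>0$ be their distance at time $5.9$, cf.~\eqref{gap}. After meeting $o_1$, the lift reaches the rising probe $o_2$ within time $d/\rho$. Meanwhile, the distance of the probes decreases by at most $16d/\rho<d$. Hence $u_{o_1}(11)>u_{o_2}(11)>0$.

From time $11$ on, each probe descends with speed $8$ until it reaches zero, where it stays. So $o_2$ arrives strictly before $o_1$, and the last subgradient of the flow on $G$ is $8(e_{o_1}-e_{\bar o_1})$.\qed
\end{proof}

We can now assemble the four parts.

\begin{prop}\label{prop:reduction}
Fix a deterministic one-tape Turing machine $\mathcal M$, and let $D$ be as in Lemma~\ref{lem:network}. Suppose that $\mathcal M$ halts on $\xi$ within $\tau$ steps, where $\tau\ge2^{|\xi|}$ exceeds a constant depending on $\mathcal M$. Let $T=3D\tau+1$, and let $L\ge1$ and an odd $b\ge3$ satisfy \eqref{levels}. In time polynomial in $b$, $L$, and $\log T$ one can construct a connected graph with positive integer weights and
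$$n=O(bL),\qquad m=O(b^2L),\qquad W\le T^{O(L^2)},$$
on which the normalized extinction profile of $e_s-e_{\bar s}$ is $(e_{o_1}-e_{\bar o_1})/\sqrt2$ if $\mathcal M$ accepts $\xi$, and $(e_{o_2}-e_{\bar o_2})/\sqrt2$ otherwise. The six named vertices are distinct, and the implied constants depend only on $\mathcal M$.
\end{prop}
\begin{proof}
Take the network and the vector $a^0$ from Lemma~\ref{lem:network}, and the processor with its initial heights from Lemma~\ref{lem:processor}. To each driver $c_j$ attach two clocks with $\omega=N_j+1$, one with $a=2j+1$ and one with $a=2j+3$. Call the resulting graph $G_0$ and its flow $u^0$. On $[0,T]$, the weighted degree of the driver gives
$$|u^0_{c_j}|\le\omega+T(N_j+2b\omega)\le6T^3\omega.$$
By Lemma~\ref{lem:clock}, the force of the two clocks differs from \eqref{pulses} by at most $2\omega/T$ in $L^1(0,T)$, which is at most $\eta$ for large $\tau$. Let $t_0=3D\tau$. By Lemmas~\ref{lem:processor} and~\ref{lem:network}, the difference $u^0_{x_1}-u^0_{x_2}$ is positive on $[t_0-\frac14,t_0+\frac14]$ if $\mathcal M$ accepts, and negative there if it rejects.

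The weights and initial heights of $G_0$ have a common denominator of size $2^{O(|\xi|+1)}T\le T^{O(1)}$. Multiplying both by this denominator multiplies $u^0$ by the same number and gives integers of size $T^{O(L^2)}$. Now Lemma~\ref{lem:readout} yields the claim.\qed
\end{proof}

\section{The Cost of Extinction Profiles}
\label{sec:cost}
We consider the following decision problem.
\begin{quote}
\textsc{Profile}: Given a connected graph with positive integer weights, two vertices $s\neq\bar s$, and a vertex $o$, decide whether the extinction profile of $f=e_s-e_{\bar s}$ vanishes at $o$.
\end{quote}
Before proving that it is hard, we record two related tasks which are easy.

\subsection{The Spectral Case}
\begin{prop}\label{prop:easy}
Let $G$ be connected, with $n\ge2$ and positive integer weights.
\begin{enumerate}
\item Some $p\ne0$ with $p\in\partial J(p)$ can be computed in polynomial time.
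\item Let $f\ne0$ be rational with mean zero. If all subgradients $p(t)$ of its flow satisfy $p(t)\in\partial J(p(t))$, then its extinction profile can be computed in polynomial time.
\end{enumerate}
\end{prop}
\begin{proof}
Ad 1.: Compute a global minimum cut $(S,S^c)$ and its weight $\kappa$ \cite{stoer}, and let $p=\kappa(\mathbf 1_S/|S|-\mathbf 1_{S^c}/|S^c|)$. This vector has mean zero, and $\langle p,\mathbf 1_A\rangle\le\kappa\le J(\mathbf 1_A)$ for all $\emptyset\ne A\subsetneq V$. By the coarea formula, $p\in\partial J(0)$. Since $J(p)=\|p\|^2$, we get $p\in\partial J(p)$.

Ad 2.: By \cite[Thm.~4.5]{bbcn}, the assumption implies $p(r)\in\partial J(u(t))$ for $0<r\le t$. Let $T^*$ be the extinction time. On the last piece, $u(t)=(T^*-t)p^*$, and so $\langle p(r),p^*\rangle=J(p^*)=\|p^*\|^2$ for all $0<r<T^*$. For every $v$ with $J(v)\le1$ we have
$$\langle f,v\rangle=\int_0^{T^*}\langle p(r),v\rangle\,dr\le T^*.$$
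Equality holds for $v^*=p^*/\|p^*\|^2$, and it implies $\langle p^*,v\rangle=1$. Hence, $v^*$ is the unique maximizer of least norm. It is found by a linear program followed by a convex quadratic program \cite{ktk}, and $p^*=v^*/\|v^*\|^2$.\qed
\end{proof}

\subsection{The General Case}
Without the spectral assumption, Proposition~\ref{prop:upper} is optimal up to constant factors in the exponents.

\begin{thm}\label{thm:main}
The following statements hold.
\begin{enumerate}
\item \textup{\textsc{Profile}} is EXPTIME-complete under polynomial-time many-one reductions.
\item There is $c>0$ such that, for every $C$, no algorithm solves \textup{\textsc{Profile}} in time $O\big(2^{cm}(1+\log W)^C\big)$.
\item For every $C$ there is $\alpha>0$ such that no algorithm solves \textup{\textsc{Profile}} in time $O(n^CW^\alpha)$.
\end{enumerate}
The lower bounds 2 and 3 also hold for every algorithm that returns a rational vector within distance $1/3$ of $p^*/\|p^*\|$ or of $-p^*/\|p^*\|$, where $p^*$ is the extinction profile of $e_s-e_{\bar s}$.
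\end{thm}
\begin{proof}
On the graphs of Proposition~\ref{prop:reduction}, the profile vanishes at $o_2$ if and only if $\mathcal M$ accepts. An approximation $v$ as in the last sentence of the theorem gives the same information. Indeed, $|v_{o_2}|\le1/3$ if $\mathcal M$ accepts, and $|v_{o_2}|\ge1/\sqrt2-1/3>1/3$ otherwise. This can be tested in linear time, so the arguments for 2 and 3 below cover both kinds of algorithms.

Ad 1.: Membership in EXPTIME follows from Proposition~\ref{prop:upper}. Every language in EXPTIME is decided by a one-tape machine within $\tau=2^{(|\xi|+2)^d}$ steps, for some large integer $d$. We apply Proposition~\ref{prop:reduction} with $b=3$ and $L=\lceil\log_3T\rceil$. The construction then takes time polynomial in $|\xi|$.

Ad 2.: By the time hierarchy theorem \cite{hartmanis}, there is a language which can be decided in time $2^{O(|\xi|)}$ but not in time $O(2^{|\xi|})$. Fix a one-tape machine which decides it within $\tau=2^{d(|\xi|+1)}$ steps, for some large integer $d$. With $b=3$ and $L=\lceil\log_3T\rceil=O(|\xi|)$, we obtain in polynomial time graphs with $m=O(|\xi|)$ and $\log W=O(|\xi|^3)$. Choose $c$ so that $cm\le|\xi|/2$ for all long words. An algorithm with the stated running time would then decide the language in time $O(2^{|\xi|})$, a contradiction.

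Ad 3.: We use the same machine, but now we keep $L$ fixed and let $b$ be the least odd integer with $b\ge T^{1/L}$. For all long words, $b\ge3$ and \eqref{levels} holds. If $L$ is large enough in terms of $C$, both $n^C$ and the time for the construction are $O(2^{|\xi|/2})$. Since $W\le2^{O(L^2|\xi|)}$, we can then choose $\alpha>0$ with $W^\alpha=O(2^{|\xi|/2})$. Again, the language would be decided in time $O(2^{|\xi|})$.\qed
\end{proof}

\begin{rem}[Time stepping]
Theorem~\ref{thm:main} applies in particular to the implicit scheme in \cite[Sec.~4.1]{bbt}. No deterministic rule for the step sizes, the inner tolerances, and the stopping criterion can make it run in polynomial time and approximate the normalized profile up to an error of $1/3$ on all weighted graphs. By Proposition~\ref{prop:easy}, the obstacle is not finding an eigenfunction, but finding the one which the flow selects.
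\end{rem}

\subsection{Outlook: Random Data and Geometric Graphs}
Our construction relies on exact ties between heights and on differences that shrink in every simulated step. We therefore make no claim about randomly perturbed weights, or about the random initialization which is also used in \cite{bbt}. Our graphs are also not designed to be nearest neighbor graphs of point clouds. If the weights of such a graph are integers of polynomial size, Proposition~\ref{prop:upper} gives a polynomial-time algorithm. It remains open whether randomness in the datum makes the extinction profile tractable for arbitrary weights.

\end{document}
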